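\documentclass[11pt]{article}
\usepackage{mathtools, amsthm, amssymb, mathrsfs}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Rm}{\widehat R^{\mathcal T_m}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title{Convergence Rate of Multi-marginal Schr\"odinger Bridges\\ with Marginals from SDEs: A Proof by Riemann Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a stochastic differential equation (SDE) on the flat torus with constant diffusion coefficient and time-dependent gradient drift. Yao, Kim and Schiebinger showed that the KL divergence between its law and the Schr\"odinger bridge through $m+1$ equally spaced marginals is $O(m^{-1})$. We give a one-page proof. The divergence is at most a constant times the mean-square error of a Riemann sum along the path, and It\^o's formula bounds that error. The argument yields the order $O(m^{-2})$, obtained by Tangpi, Wong and Zhang for smooth positive marginals, with an explicit constant that is uniform over all initial laws of finite entropy.
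\end{abstract}

\section{Introduction}

Schr\"odinger bridges build a stochastic process from some of its marginal distributions. They are used in trajectory inference~\cite{LZKS, CZHS}, optimal transport~\cite{Leonard}, score estimation~\cite{AHMP} and generative modeling~\cite{DTHD}.

When the marginals are snapshots of an SDE, one wants to know how fast the bridge approaches the law of the SDE as the snapshots become denser. For time-dependent gradient drifts, the main theorem of Yao, Kim and Schiebinger~\cite{YKS} bounds the KL divergence by a constant times the largest time step. This paper gives a short proof of that theorem in a stronger form; see Theorem~\ref{thm:main}. The proof treats the whole time interval at once and solves no auxiliary equation. The only property of the bridge that it uses is that the bridge minimizes entropy under its constraints.

\subsection{Multi-marginal Schr\"odinger bridge}

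The notation follows~\cite{YKS}.
\begin{itemize}
\item The state space is the flat torus $\mathcal X=\mathbb T^d$, with uniform probability measure $\lambda_{\mathcal X}$. An absolutely continuous measure on $\mathcal X$ is identified with its density with respect to $\lambda_{\mathcal X}$.
\item The path space is $\Omega=\mathcal C([0,T];\mathcal X)$, and $X_t$ is its coordinate process. For $R\in\mathscr P(\Omega)$, we write $R_t$ for the law of $X_t$ and $\E_R$ for expectation under $R$.
\item For $\tau>0$, the measure $W^\tau\in\mathscr P(\Omega)$ is the law of Brownian motion with generator $\frac\tau2\Delta$ and initial distribution $\lambda_{\mathcal X}$.
\item We set $\KL(P\,\|\,Q)=\E_P[\log\frac{\dd P}{\dd Q}]$ if $P\ll Q$, and $\KL(P\,\|\,Q)=\infty$ otherwise.
\item A function on $[0,T]\times\mathcal X$ belongs to $\mathcal C^{k,2k}$ if its derivatives $\partial_t^i\partial_x^\alpha$ are continuous for $2i+|\alpha|\le 2k$. The supremum norm over $[0,T]\times\mathcal X$ is $\|\cdot\|_\infty$.
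\end{itemize}
Let $\mathcal T_m$ be a grid $0=t_0<t_1<\dots<t_m=T$ with mesh $\Delta_m=\max_j(t_j-t_{j-1})$; see Remark~\ref{rem:endpoints} about the endpoints. The multi-marginal Schr\"odinger bridge of a family $(\rho_t)_{t\in[0,T]}$ in $\mathscr P(\mathcal X)$ on this grid is
\begin{align}\label{eq:MSB}
\Rm=\argmin_{\substack{R\in\mathscr P(\Omega)\\ R_{t_j}=\rho_{t_j},\ j=0,\dots,m}}\KL(R\,\|\,W^\tau).
\end{align}
We call $R$ \emph{feasible} if it satisfies the constraints in~\eqref{eq:MSB}.

\subsection{Convergence rate for the marginals of an SDE}

We work under the hypothesis of~\cite{YKS}.

\begin{assumption}\label{ass:SDE}
The process $Z$ solves
\begin{align}\label{eq:SDE}
\dd Z_t=\nabla\Psi(t,Z_t)\,\dd t+\sqrt\tau\,\dd B_t,\qquad Z_0\sim\rho_0,
\end{align}
where $B$ is a standard Brownian motion and $\KL(\rho_0\,\|\,\lambda_{\mathcal X})<\infty$. Its law is $R^\ast\in\mathscr P(\Omega)$, and $\rho_t=R^\ast_t$.
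\end{assumption}

Associate with the potential $\Psi$ the function and the operator
\begin{align*}
\U=\frac1\tau\Big(\partial_t\Psi+\frac\tau2\Delta\Psi+\frac12\|\nabla\Psi\|^2\Big),
\qquad
\mathcal L=\partial_t+\nabla\Psi^\top\nabla+\frac\tau2\Delta .
\end{align*}
If $\Psi\in\mathcal C^{2,4}$, then $\U\in\mathcal C^{1,2}$, so $\U$, $\nabla\U$ and $\mathcal L\U$ are bounded.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:SDE} hold with $\Psi\in\mathcal C^{2,4}$. For every grid $\mathcal T_m$,
\begin{align*}
\KL(R^\ast\,\|\,\Rm)\le C\Delta_m^2,
\qquad\text{where}\quad
C=e^{2T\|\U\|_\infty}\big(T^2\|\mathcal L\U\|_\infty^2+\tau T\|\nabla\U\|_\infty^2\big).
\end{align*}
In particular, the divergence is $O(m^{-2})$ on equally spaced grids.
\end{theorem}

The constant $C$ depends only on $T$, $\tau$ and $\Psi$. Since $\Delta_m\le T$, we recover the bound $\big[\frac32C_1+\sqrt{5C_1/2}\,C_2\big]\Delta_m$ of~\cite[Theorem 1.1]{YKS}, for instance with $C_1=1+CT$ and $C_2=1$. Taking $m=1$ and $T=\varepsilon\le1$ gives $O(\varepsilon^3)$ for the two-marginal problem, in place of the $O(\varepsilon^2)$ of~\cite[Theorem 1.2]{YKS}.

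We deduce Theorem~\ref{thm:main} from a comparison with the error of the left Riemann sum of $\U$ along the path,
\begin{align}\label{eq:D}
D=\int_0^T\U(t,X_t)\,\dd t-\sum_{j=1}^m(t_j-t_{j-1})\,\U(t_{j-1},X_{t_{j-1}}).
\end{align}

\begin{theorem}[Riemann sum bound]\label{thm:riemann}
Let Assumption~\ref{ass:SDE} hold with $\Psi\in\mathcal C^{1,2}$. Then~\eqref{eq:MSB} has a unique solution, and
\begin{align}\label{eq:riemann}
\KL(R^\ast\,\|\,\Rm)\;\le\;\log\E_{R^\ast}[e^{D}]-\E_{R^\ast}[D]\;\le\;\frac12\,e^{2T\|\U\|_\infty}\,\E_{R^\ast}[D^2].
\end{align}
\end{theorem}

The upper bounds in~\eqref{eq:riemann} involve only the given SDE, so no estimate on the bridge itself is needed.

\subsection{Related literature}

Lavenant, Zhang, Kim and Schiebinger~\cite[Theorem 2.1]{LZKS} showed that $R^\ast$ minimizes $\KL(\cdot\,\|\,W^\tau)$ when the marginals are prescribed at all times. Convergence of the bridges along increasing grids, without a rate, is proved in~\cite[Theorem 3.15]{MCT}. For a stationary Langevin diffusion on $\mathbb R^d$, Agarwal, Harchaoui, Mulcahy and Pal~\cite[Theorem 1]{AHMP} obtained an $o(\varepsilon^2)$ estimate for two marginals a time $\varepsilon$ apart.

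The proof in~\cite{YKS} builds on~\cite{AHMP}. It uses the Markov property of the bridge to reduce to two marginals. It then uses the Schr\"odinger potentials and the dynamic variational formulation to estimate an expectation under the bridge. The resulting constant contains $\sup_{t,x}|\nabla\log\rho_t(x)|$, which is finite only under further conditions on $\rho_0$.

The closest later work is that of Tangpi, Wong and Zhang, to whom the quadratic rate is due.

\begin{proposition}[Theorem 2.2 in~\cite{TWZ}]\label{prop:TWZ}
Let $T=\tau=1$, and replace $W^\tau$ by a reference diffusion with drift in $H^1([0,1];H^s(\mathbb T^d))$, where $s>(d+1)/2$. Suppose that $(t,x)\mapsto\rho_t(x)$ is smooth and positive on $[0,1]\times\mathbb T^d$. On the uniform grid with $m$ intervals, the minimal entropy differs by $O(m^{-\min(s,2)})$ from the minimal entropy with constraints at all times.
\end{proposition}

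They identify this gap with the KL divergence by means of integrable multi-marginal Schr\"odinger potentials~\cite[proof of Proposition 3.7]{TWZ}. To bound the gap, they solve a Hamilton--Jacobi--Bellman equation on each subinterval and compare its solution with the optimal potential through short-time semigroup estimates. They also show that the quadratic order is sharp~\cite[Example 4.6]{TWZ}. Their theorem allows rough reference drifts, which we do not consider. Its constant involves $\sup_{t,x}\rho_t(x)$, whereas Assumption~\ref{ass:SDE} allows $\rho_0$ to vanish or be unbounded.

Our proof uses none of the results above, but its ingredients are known. The density formula~\eqref{eq:girsanov} is classical. Together with the cancellation of terms that depend on a single constrained time, it also underlies~\cite{LZKS, AHMP, YKS, TWZ}. Like~\cite{TWZ}, we pass through the gap between two entropies, and Step 2 below is the usual weak duality inequality. The estimate in Section~\ref{sec:main} is a standard one for Riemann sums of diffusions; see~\cite{Altmeyer} for finer results. What appears to be new is the use of the Riemann sum as the test function in weak duality, which replaces the analysis of the bridge and of the auxiliary equations.

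Apart from the formulas of Girsanov and It\^o, the one fact we need is Csisz\'ar's Pythagorean inequality.

\begin{proposition}[Theorems 2.1 and 2.2 in~\cite{Csiszar}]\label{prop:csiszar}
Let $W$ be a probability measure, and let $\mathcal E$ be a convex set of probability measures that is closed in total variation. Suppose that $P\in\mathcal E$ satisfies $\KL(P\,\|\,W)<\infty$. Then $\KL(\cdot\,\|\,W)$ has a unique minimizer $\widehat P$ in $\mathcal E$, and
\begin{align*}
\KL(P\,\|\,\widehat P)\le\KL(P\,\|\,W)-\KL(\widehat P\,\|\,W).
\end{align*}
\end{proposition}

This holds on any measurable space. The inequality is the first-order optimality condition at $\widehat P$ along the segment from $\widehat P$ to $P$.

\section{Proof of Main Results}

Section~\ref{sec:main} shows that $D$ is of order $\Delta_m$ in $L^2(R^\ast)$, which reduces Theorem~\ref{thm:main} to Theorem~\ref{thm:riemann}. Section~\ref{sec:riemann} proves the latter. The idea there is that, up to the error $D$, the log-density of $R^\ast$ has the same mean under every feasible law.

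\subsection{Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:riemann}}\label{sec:main}

Integration by parts gives
\begin{align*}
\int_{t_{j-1}}^{t_j}\U(t,Z_t)\,\dd t-(t_j-t_{j-1})\,\U(t_{j-1},Z_{t_{j-1}})=\int_{t_{j-1}}^{t_j}(t_j-t)\,\dd\,\U(t,Z_t).
\end{align*}
Put $h(t)=t_j-t$ on $(t_{j-1},t_j]$, so that $0\le h\le\Delta_m$. Summing over $j$ and applying It\^o's formula to $\U\in\mathcal C^{1,2}$, we find that the value of $D$ on the path $Z$ is
\begin{align}\label{eq:ito}
D(Z)=\int_0^Th(t)\,\mathcal L\U(t,Z_t)\,\dd t+\sqrt\tau\int_0^Th(t)\,\nabla\U(t,Z_t)^\top\dd B_t .
\end{align}
By $(a+b)^2\le2a^2+2b^2$ and the It\^o isometry,
\begin{align*}
\E_{R^\ast}[D^2]\le2\big(T^2\|\mathcal L\U\|_\infty^2+\tau T\|\nabla\U\|_\infty^2\big)\Delta_m^2 .
\end{align*}
Substituting this in~\eqref{eq:riemann} gives Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem~\ref{thm:riemann} (the Riemann sum bound)}\label{sec:riemann}

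\noindent\underline{\bf Step 1:} We split the log-density of $R^\ast$. Since $\nabla\Psi$ is bounded, Girsanov's theorem applies. Together with It\^o's formula for $\Psi(t,X_t)$, it gives, $W^\tau$-almost surely,
\begin{align}
\frac{\dd R^\ast}{\dd W^\tau}
&=\rho_0(X_0)\exp\Big\{\frac1\tau\int_0^T\nabla\Psi(t,X_t)^\top\dd X_t-\frac1{2\tau}\int_0^T\|\nabla\Psi(t,X_t)\|^2\,\dd t\Big\}\nonumber\\
&=\rho_0(X_0)\exp\Big\{\frac{\Psi(T,X_T)-\Psi(0,X_0)}{\tau}-\int_0^T\U(t,X_t)\,\dd t\Big\}
\;=\;e^{F-D},\label{eq:girsanov}
\end{align}
where, with the convention $\log0=-\infty$,
\begin{align*}
F=\log\rho_0(X_0)+\frac{\Psi(T,X_T)-\Psi(0,X_0)}{\tau}-\sum_{j=1}^m(t_j-t_{j-1})\,\U(t_{j-1},X_{t_{j-1}}).
\end{align*}
Each term of $F$ depends on the path at a single grid time. All terms but the first are bounded, and $\log\rho_0\in L^1(\rho_0)$ because $\KL(\rho_0\,\|\,\lambda_{\mathcal X})<\infty$. Hence $\E_R[F]$ is finite and takes the same value for every feasible $R$, including $R^\ast$. As $D$ is bounded, every feasible $R$ satisfies
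\begin{align}\label{eq:entropy}
\KL(R^\ast\,\|\,W^\tau)=\E_{R^\ast}[F-D]=\E_R[F]-\E_{R^\ast}[D]<\infty .
\end{align}

\medskip
\noindent\underline{\bf Step 2:} We compare the entropy of $R^\ast$ with that of any feasible $R$ with $\KL(R\,\|\,W^\tau)<\infty$. Let $r=\dd R/\dd W^\tau$. By Jensen's inequality and~\eqref{eq:girsanov},
\begin{align*}
\E_R[F]-\KL(R\,\|\,W^\tau)=\E_R\Big[\log\frac{e^F}{r}\Big]\le\log\E_{W^\tau}[e^F]=\log\E_{R^\ast}[e^D].
\end{align*}
With~\eqref{eq:entropy}, this reads
\begin{align}\label{eq:gap}
\KL(R^\ast\,\|\,W^\tau)-\KL(R\,\|\,W^\tau)\le\log\E_{R^\ast}[e^D]-\E_{R^\ast}[D].
\end{align}

\medskip
\noindent\underline{\bf Step 3: Conclusion.} The feasible set is convex and closed in total variation. It contains $R^\ast$, which has finite entropy. By Proposition~\ref{prop:csiszar}, the bridge $\Rm$ exists and is unique, and $\KL(R^\ast\,\|\,\Rm)$ is at most the left side of~\eqref{eq:gap} with $R=\Rm$. This is the first inequality in~\eqref{eq:riemann}.

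For the second, use $\log y\le y-1$, Taylor's formula and $|D|\le2T\|\U\|_\infty$:
\begin{align*}
\log\E_{R^\ast}[e^D]-\E_{R^\ast}[D]\le\E_{R^\ast}[e^D-1-D]\le\frac12\,e^{2T\|\U\|_\infty}\,\E_{R^\ast}[D^2].
\end{align*}
Both theorems are now proved. \qed

\medskip
The following remarks are not used in the proof.

\begin{rem}[Endpoints]\label{rem:endpoints}
The convention $t_0=0$, $t_m=T$ is implicit in~\cite{YKS}, where Equation (2.1) requires the grid intervals to cover $[0,T]$. It cannot simply be dropped: the bridge has no drift after $t_m$, however small $\Delta_m$ is. For a general grid, Theorem~\ref{thm:main} applies on $[t_0,t_m]$, since $\KL(\rho_{t_0}\,\|\,\lambda_{\mathcal X})\le\KL(R^\ast\,\|\,W^\tau)<\infty$.
\end{rem}

\begin{rem}[The constant]
The factor $e^{2T\|\U\|_\infty}$ can be removed from $C$. Hoeffding's lemma~\cite{Hoeffding} states that $\E[e^{\xi-\E\xi}]\le e^{\ell^2/8}$ if $\xi$ takes values in an interval of length $\ell$. Call the two terms of~\eqref{eq:ito} $A$ and $N$. Then $|A|\le a:=T\|\mathcal L\U\|_\infty\Delta_m$, and $N$ has quadratic variation at most $b^2:=\tau T\|\nabla\U\|_\infty^2\Delta_m^2$. The lemma gives $\E[e^{2(A-\E A)}]\le e^{2a^2}$, and the exponential martingale gives $\E[e^{2N}]\le e^{2b^2}$. By the Cauchy--Schwarz inequality, the middle term of~\eqref{eq:riemann} is at most $a^2+b^2$.
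\end{rem}

\begin{rem}[Less smoothness]
The first-order rate of~\cite{YKS} needs only $\Psi\in\mathcal C^{1,2}$. Let $A_j=\int_{t_{j-1}}^{t_j}\U(t,X_t)\,\dd t$. In both $D$ and $F$, replace the $j$th term of the Riemann sum by a bounded version of $\E_{R^\ast}[A_j\,|\,X_{t_{j-1}}]$. The proof of the first inequality in~\eqref{eq:riemann} is unchanged. By the Markov property of $Z$, the new $D$ is a sum of martingale differences under $R^\ast$. Since $|A_j|\le(t_j-t_{j-1})\|\U\|_\infty$, applying Hoeffding's lemma conditionally to each difference gives
\begin{align*}
\KL(R^\ast\,\|\,\Rm)\le\frac12\|\U\|_\infty^2\sum_{j=1}^m(t_j-t_{j-1})^2\le\frac T2\|\U\|_\infty^2\,\Delta_m .
\end{align*}
\end{rem}

\end{document}
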